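\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[1]{\langle#1\rangle}
\newcommand{\Pneq}{P_{\mathrm{neq}}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\sfa}{\mathsf{a}}
\newcommand{\sfB}{\mathsf{B}}
\newcommand{\sfF}{\mathsf{F}}
\newcommand{\sfG}{\mathsf{G}}
\newcommand{\sfL}{\mathsf{L}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\sfU}{\mathsf{U}}
\newcommand{\sfX}{\mathsf{X}}
\newcommand{\trho}{\tilde\rho}
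\newcommand{\pf}[1]{\par\medskip\noindent{\em #1:}\ }
\newcommand{\qedm}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\noindent
{\bf\large The approach to equilibrium from every initial state in almost linear time, for quantum spin chains with a weak designed coupling to auxiliary qubits}
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask how fast an isolated quantum system with short-range interactions can thermalize when the initial state is arbitrary. Take any spin chain with bounded finite-range interactions and adjoin one qubit to each site. We construct an arbitrarily weak additional interaction, which decays as a stretched exponential and depends neither on time nor on the length $L$, with the following property. At every nonzero temperature, every initial state in the energy shell is in macroscopic thermal equilibrium for most of the times in $[0,\tau]$, once $\tau\ge L^{1+o(1)}$. Some initial states stay out of equilibrium for a time proportional to $L$, so the exponent is exact. The added interaction is specially designed and is not translation invariant. No hypothesis on eigenstates, spectral gaps, or effective dimensions is used.

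The proof rests on an inequality for a general $D$-dimensional system coupled to a small random-matrix impurity. It says that all states whose energy width is small compared with $1/\log D$, up to a power of the coupling constant, approximately satisfy detailed balance with the impurity.
\end{abstract}

\tableofcontents

\section{Introduction}

In the approach to thermalization that goes back to von Neumann \cite{vN,GLMTZ}, one fixes an energy shell and a projection $\Pneq$ onto the states in which a macroscopic quantity has a wrong value. One then tries to show that the time average of $\av{\varphi(t),\Pneq\varphi(t)}$ is small for {\em every} initial state in the shell. To be physically meaningful, such a theorem must also say how long the averaging time is.

Goldstein, Hara and Tasaki showed that this time can be extremely long or extremely short for artificial choices of $\Pneq$ \cite{GHT13}. For a randomly drawn $\Pneq$ they proved that it is of the order of the Boltzmann time, whatever the size of the system \cite{GHT}. They stressed that this cannot describe real matter, where the finite speed of propagation \cite{LR} should make the time grow with the size. They left it as a challenge to determine the time scale for a physical $\Pneq$ in an interacting many-body system.

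Here we determine it, up to a factor $L^{o(1)}$, for a class of interacting chains of length $L$. We start from an arbitrary short-range spin chain, adjoin one qubit per site, and add a weak interaction that decays as a stretched exponential. The whole system is isolated and the interaction is the same for all $L$. The projection $\Pneq$ is the physical one, defined by any spatial average of local observables. We prove that every initial state in the shell thermalizes within the time $L^{1+o(1)}$, and that some need a time of order $L$.

The added interaction is built for this purpose. It is not translation invariant and not of finite range, and we treat only one dimension. We prove nothing about the unperturbed chain.

\medskip
The mathematical core is a statement about a general system of dimension $D$, weakly coupled through random matrices to a small impurity, which we call a {\em grain}. Let $\rho$ be the density of states of the grain, $\sigma$ one of the coupling operators, and $K$ the total energy minus the Hamiltonian of the system. For a fixed operator $Y$ we show that, with high probability,
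\begin{equation}
\av{\psi,Y\rho(K)\sigma\,\psi}\simeq\av{\psi,\sigma\rho(K)Y\,\psi}
\end{equation}
for {\em all} states $\psi$ with energy width much less than $1/\log D$, up to a power of the coupling. See Proposition~\ref{p:DB}. This is a form of detailed balance. The system's Hamiltonian is arbitrary, and $D$ enters only through $\log D$, which is of order $L$ for a chain. The strong convergence theorem of Chen, Garza-Vargas and van Handel \cite{CGV} allows the grain to consist of only $O(\log L)$ qubits.

\medskip
The closest earlier results concern free fermions. Thermalization of the coarse-grained particle density was proved in \cite{ST,T}, and Hara and Koike \cite{HK} obtained its time scale, of order $L$, for arbitrary initial states. Free systems have many conserved quantities, so this cannot hold for all macroscopic observables. Shiraishi \cite{S} proved subsystem thermalization, in the infinite-time average, from computational basis states of an XX chain with a perturbation that vanishes as $L\to\infty$. Roos et al.\ \cite{R} treat all initial states by adding a nonlocal random perturbation. The results of \cite{SF,GP,PC} apply to wide classes of Hamiltonians but restrict the initial state. Polynomial thermalization times have been proved with external baths that are prepared in a known state \cite{CB,Sl,DLZ}. On the side of lower bounds, Chiba et al.\ \cite{CYHS} showed that local interactions exclude thermalization in a time independent of $L$.

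We know of no earlier isolated short-range system for which all initial states and all macroscopic observables were proved to thermalize in polynomial time.

\section{Main result and its implications}

\subsection{Setting and some background}

Each site $x=1,2,\ldots$ carries a {\em spin} of fixed finite dimension and an auxiliary {\em qubit}. An interaction $\Phi$ assigns to each finite interval $I$ a self-adjoint operator $\Phi(I)$ supported in $I$. For $0<\alpha<1$ we set
\begin{equation}
\|\Phi\|_\alpha=\sup_x\sum_{I\ni x}e^{|I|^\alpha}\|\Phi(I)\|.
\end{equation}
This is finite for every bounded interaction of finite range. We write $H_I=\sum_{I'\subset I}\Phi(I')$. The Hamiltonian is $H=H_{[1,L]}$, and $\varphi(t)=e^{-\ii Ht}\varphi(0)$.

Let $\av{\cdot}_\beta$ be the Gibbs state of $H$ at inverse temperature $\beta\in\mathbb R$, and let $U=\av H_\beta$. The {\em energy shell} $\mathcal H$ is the spectral subspace of $H$ for $[U-\Delta U,U]$. The width is any function of $L$ with $\Delta U\to\infty$ and $\Delta U/L\to0$.

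A {\em macroscopic observable of range $R$} is an operator
\begin{equation}
M=\frac1L\sum_{x=1}^{L-R}O_x,
\end{equation}
where $O_x$ is self-adjoint, acts on the spins and qubits in $[x,x+R]$, and has norm at most one. The dependence of $O_x$ on $x$ is arbitrary, so spatial profiles are included. For $\delta>0$, we let $\Pneq$ be the spectral projection for $|M-\av M_\beta|\ge\delta$.

\subsection{Assumptions and main result}

\begin{theorem}\label{t:main}
Let $0<\alpha<1$ and $\varepsilon>0$, and let $\Phi_0$ be any interaction among the spins with $\|\Phi_0\|_\alpha<\infty$. There are a constant $\gamma=\gamma(\alpha)<1$ and an interaction $\Psi$ among the spins and qubits, with $\|\Psi\|_\alpha\le\varepsilon$, such that $\Phi=\Phi_0+\Psi$ has the following properties for every $\beta\in\mathbb R$ and every $\Delta U$ as above. Put
\begin{equation}
\tau_L=L\exp\{(\log L)^\gamma\}=L^{1+o(1)}.
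\end{equation}
\begin{itemize}
\item[(i)] For every $R$ and $\delta>0$,
\begin{equation}
\lim_{L\to\infty}\ \sup\ \frac1\tau\int_0^\tau dt\,\av{\varphi(t),\Pneq\varphi(t)}=0.
\end{equation}
The supremum is over all normalized $\varphi(0)\in\mathcal H$, all $\tau\ge\tau_L$, and all macroscopic observables of range $R$.
\item[(ii)] For every $R$,
\begin{equation}
\lim_{L\to\infty}\ \sup\ \Bigl|\frac1\tau\int_0^\tau dt\,\av{\varphi(t),O\varphi(t)}-\av O_\beta\Bigr|=0.
\end{equation}
The supremum is over the same $\varphi(0)$ and $\tau$, and all $O$ of norm at most one acting on $R+1$ consecutive spins in $[\sqrt L,L-\sqrt L]$.
\item[(iii)] There are $R$ and $\delta,c>0$ such that, for each large $L$, some macroscopic observable of range $R$ and some normalized $\varphi(0)\in\mathcal H$ satisfy $\av{\varphi(t),\Pneq\varphi(t)}\ge9/10$ for all $|t|\le cL$.
\end{itemize}
\end{theorem}

\noindent{\em Remarks:}
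1. We draw $\Psi$ from a probability distribution that does not depend on $\Phi_0$. For each $\Phi_0$, almost every sample works at all temperatures simultaneously.

\smallskip\noindent
2. Taking $\varphi(0)$ to be an eigenstate shows that every eigenstate in the shell is thermal. Thus eigenstate thermalization is a consequence of the theorem.

\smallskip\noindent
3. The limits in (i) and (ii) are obtained by compactness, and we have no rate for them. The theorem is asymptotic, and the constants in the construction are very large.

\subsection{Physical implications of the theorem}

By (i) and the Markov inequality, a measurement of $M$ at a typical time in $[0,\tau_L]$ gives the equilibrium value with probability close to one. This covers initial states with one half hot and the other in its ground state, as well as states prepared with full knowledge of $H$. The qubits are part of the isolated system and their initial state is arbitrary too. The added terms can store an energy of at most $O(\varepsilon)$ per site.

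The theorem shows how much slowness follows from locality. Locality replaces the Boltzmann time of \cite{GHT} by a time at least of order $L$. But no lower bound $L^{1+c}$ can hold on an open set of interactions, in the norm $\|\cdot\|_\alpha$, around any given $\Phi_0$. In particular, any failure of $\Phi_0$ to thermalize, whether from integrability, localization or exceptional eigenstates, is unstable in this norm once the qubits are present. Our interaction carries heat ballistically by design. The diffusive time $L^2$ expected in ordinary matter remains a separate question.

It was proposed in \cite{GHT} that a physical nonequilibrium subspace has a characteristic energy width whose inverse is the relaxation time. Our proof follows this picture. We show that no state in the shell with energy width below $L^{-1-o(1)}$ can be out of equilibrium.

\section{The model and the proof of Theorem~\ref{t:main}}

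We construct $\Psi$ with $\|\Psi\|_\alpha\le5$. The general case follows by applying this to $5\Phi_0/\varepsilon$ and changing the unit of energy. In this section and the next, $C$ denotes constants that do not depend on $L$ or on the level $k$ introduced below.

\subsection{Construction of the interaction}

The interaction has three ingredients. Grains enforce detailed balance in their neighborhood, thermometers record the local temperature, and wires carry it over long distances. We use one copy of this apparatus for each range of system sizes.

Fix an integer $a\ge3$ with $(a+7)\alpha<a-1$. The qubit at $x$ has {\em level} $k$ if $x\equiv2^{k-1}\bmod2^k$. The parameters of level $k$ are
\begin{equation}
b=2^k,\quad n=b^a,\quad\theta=2^{-n/b},\quad\lambda=\theta^6,\quad m=b^3,\quad\ell=bn,\quad r=b^7n.
\end{equation}
Note that $\theta^{-1}$ is larger than any power of $b$, but is $2^{o(n)}$. For each $k\ge k_0$, with $k_0$ large, we divide the chain into {\em cells} $C_y=(yr,(y+1)r]$, $y=0,1,\ldots$. A cell contains $b^6n$ qubits of level $k$. This is enough for the following disjoint groups, and the remaining qubits are left unused.

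\paragraph{Thermometers.}
Each cell has two groups of $m$ qubits, with excitation energies $1$ and $\sqrt2$. The fractions of excited qubits in them are denoted by $p_y$ and $p'_y$.

\paragraph{Wires.}
There are $2b$ wires, labeled by $j\in\{0,\ldots,b-1\}$ and a speed $v\in\{\theta,\theta/2\}$. Each wire has $4m\ell$ qubits in every cell. We number its qubits $i=1,2,\ldots$ from the left, and define Jordan--Wigner fermions $c_i$ whose strings run through that wire only. Its Hamiltonian is
\begin{equation}
\sum_ic_i^*c_i+v\sum_{i,i'}\cE_{i-i'}\,c_i^*c_{i'}.
\end{equation}
Here $\cE(\kappa)=\sum_i\cE_ie^{-\ii\kappa i}$ is the Taylor polynomial of $\arcsin$ of degree $2n+1$, evaluated at $\sin\kappa$. The Taylor coefficients of $\arcsin$ are nonnegative with sum $\pi/2$. Hence the hopping has range $2n+1$, and
\begin{equation}\label{disp}
|\cE(\kappa)|\le\pi/2\ \text{ for all }\kappa,\qquad|\cE(\kappa)-\kappa|\le4^{-n}\ \text{ for }|\kappa|\le1/2.
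\end{equation}
For real $\xi$ define the wave packet
\begin{equation}
f_\xi(i)=\text{const}\cdot\max\{e^{-(i-\xi)^2/2\ell}-e^{-\ell/2},\,0\},
\end{equation}
where the constant makes $\|f_\xi\|=1$ for integer $\xi$. The {\em packets} of the wire in cell $y$ are those with $\xi=4m\ell y+3\ell i$, $i=1,\ldots,m$. They have disjoint supports inside the cell. We say that the wire $(j,v)$ is {\em tapped} in cell $y$ if $y$ is a multiple of $\theta^{-j}$.

A {\em mode} of cell $y$ is an operator $c$ of one of two kinds. It is either the lowering operator of a thermometer qubit of the cell, or $\sum_if_\xi(i)c_i$ for a packet in the cell of a wire tapped there, with the strings cut off at the left end of the cell. Each mode satisfies $cc^*+c^*c=1$ and lowers the on-site energy by its {\em frequency} $\omega\in\{1,\sqrt2\}$.

\paragraph{Grains.}
Each cell has one grain for each $w=5,\ldots,k$.\footnote{The name recalls the speck of coal dust with which Planck brought cavity radiation to equilibrium. Finite baths with random couplings are a common model in physics; see, e.g., \cite{MMG}.}
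Its Hilbert space is $\mathbb C^q\otimes\mathbb C^N$. The first factor consists of $w$ groups of $42n/b$ qubits, and the excitation energies in each group are $2^{-1},2^{-2},\ldots$. We call their total energy $h$. The second factor consists of $1000n$ qubits with no on-site energy. Thus $q=2^{o(n)}$ and $N=2^{1000n}$.

Let $\rho_w$ be the density of a sum of $w$ independent uniform variables on $[0,1]$. It is of class $C^3$, is at most $1$, and is positive exactly on $(0,w)$. The eigenvalues of $h$ lie in $[0,w]$. Their distribution can be coupled to $\rho_w(u)du$ with displacement at most $w\theta^{42}\le\theta^{41}$.

Let $\sigma_1,\ldots,\sigma_s$ be the following self-adjoint operators of norm at most one. We take the real and imaginary parts of all modes of the cell. For each $x\in C_y$ we also take a Hilbert--Schmidt orthogonal basis, with elements of operator norm one, for the operators on the spins and the qubits of level at most $k/2$ in $[x,x+k]$. Then $s\le b^C$. The coupling of the grain is
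\begin{equation}\label{V}
V=\frac{\lambda}{q\sqrt s}\sum_{i=1}^s\sum_P\sigma_i\otimes P\otimes g_{(i,P)},\qquad g_\mu=\sfU_2^{\mu}\,\phi(\sfU_1)\,\sfU_2^{-\mu}.
\end{equation}
Here $P$ runs over the $q^2$ Pauli strings on $\mathbb C^q$, and the pairs $(i,P)$ are numbered $\mu=1,\ldots,sq^2$. The matrices $\sfU_1,\sfU_2$ are independent Haar unitaries on $\mathbb C^N$, drawn independently for each grain. The value $\phi(e^{\ii t})$, for $|t|\le\pi$, is the $|t|/\pi$ quantile of the semicircle law on $[-2,2]$. If $\|V\|>3\lambda$ we replace $V$ by zero.

\medskip
This defines $\Psi$. On-site energies are assigned to single sites. Every other term is assigned to $C_y\cup C_{y+1}$, where $C_y$ is the leftmost cell on which it acts. The on-site energies contribute at most $\sqrt2\,e<4$ to $\|\Psi\|_\alpha$. The other terms of level $k$ contribute at most $b^C\theta\exp\{(2r)^\alpha\}$. By the choice of $a$, the sum of these over $k\ge k_0$ is less than one for large $k_0$.

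From now on $k$ is the smallest level with $L\le2^n$. Then $n\le2^a\log_2L$, so $\theta^{-1}\le\exp\{C(\log L)^{1-1/a}\}$. We put
\begin{equation}
\Delta=\theta^{17}/L,\qquad\gamma=1-\frac1{2a},
\end{equation}
so that $\tau_L\Delta\to\infty$.

\subsection{Reduction to states of small energy width}

A unit vector $\psi$ is {\em narrow at energy $E$} if $\|(H-E)\psi\|\le\Delta$. An operator is {\em of type $(R,J)$} if it has norm at most one and acts only on the spins and the qubits of level at most $J$ in some interval $[x,x+R]\subset[\sqrt L,L-\sqrt L]$.

\begin{proposition}\label{p:narrow}
The following holds for almost every $\Psi$. Let $\beta\in\mathbb R$. Along any sequence $L\to\infty$, let $\psi$ be narrow at an energy $E=\av H_\beta+o(L)$. Then, for all $R$ and $J$,
\begin{equation}
\sup_{O\text{ of type }(R,J)}\bigl|\av{\psi,O\psi}-\av O_\beta\bigr|\to0.
\end{equation}
\end{proposition}

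This is proved in section~\ref{s:main}. We also need two facts about equilibrium, which are proved in Appendix~\ref{a:Gibbs}.

\begin{lemma}\label{l:Gibbs}
(a) Fix $\beta,R,J$. If $O,O'$ are of type $(R,J)$, then $\av{OO'}_\beta-\av O_\beta\av{O'}_\beta\to0$ uniformly as $L$ and the distance between their intervals tend to infinity.

(b) If $\beta<\beta'$, then $\liminf_L(\av H_\beta-\av H_{\beta'})/L>0$. The same holds for either half of the chain with its own Hamiltonian and Gibbs states.
\end{lemma}

\pf{Proof of Theorem~\ref{t:main}, assuming Proposition~\ref{p:narrow} and Lemma~\ref{l:Gibbs}}
We first pass from narrow states to time averages.\footnote{This is a finite-time version of a criterion in Kato's theory of smooth operators \cite{Kato}.}
Let $O$ be self-adjoint, and suppose that $|\av{\psi,O\psi}|\le\eta$ for all $\psi$ narrow at an energy in $[U-\Delta U,U]$. We claim that, for normalized $\varphi(0)\in\mathcal H$,
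\begin{equation}\label{avg}
\Bigl|\frac1\tau\int_0^\tau dt\,\av{\varphi(t),O\varphi(t)}\Bigr|\le3\eta+\frac{C\|O\|}{\tau\Delta}.
\end{equation}
Take a Schwartz function $g\ge0$ with integral one and Fourier transform supported in $[-1,1]$. Set $O'=\int dt\,g(t)e^{\ii Ht/\Delta}Oe^{-\ii Ht/\Delta}$. The time averages of $O$ and $O'$ differ by at most $C\|O\|/(\tau\Delta)$. Divide the shell into consecutive energy windows of width $\Delta$, with projections $\Pi_i$. Then $\Pi_iO'\Pi_j=0$ for $|i-j|>1$. Unit vectors in the sum of two adjacent windows are narrow, so $\|\Pi_iO'\Pi_j\|\le\eta$ for $|i-j|\le1$. This gives \eqref{avg}. Part (ii) follows by applying \eqref{avg} to the real and imaginary parts of $O-\av O_\beta$.

For (i), write $M-\av M_\beta=L^{-1}\sum_x(O_x-\av{O_x}_\beta)$. Dropping the terms for which $O_x$ is not of type $(R,J)$ costs at most $2(R+1)2^{-J}+o(1)$ in norm. Group the others into blocks of $R'$ consecutive sites. The square of an average of self-adjoint operators is at most the average of their squares. The square of each block average is four times an operator of type $(R+R',J)$. By Proposition~\ref{p:narrow}, its expectation in a narrow state approaches its Gibbs value, which is small for large $R'$ by Lemma~\ref{l:Gibbs}(a). Let $L$, $R'$ and $J$ tend to infinity in this order. We find that $\av{\psi,(M-\av M_\beta)^2\psi}\to0$, uniformly in $M$ and in the narrow state. Chebyshev's inequality and \eqref{avg} with $O=\Pneq$ prove (i).

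For (iii), note that the gaps in the spectrum of any $H_I$ are at most $C$. Indeed, cut $I$ in two, and add the lowest eigenvalue of the left part to the highest eigenvalue of the right part. The sum is within $C$ of $\spec H_I$. As the cut moves, the sum goes from one end of the spectrum to the other in bounded steps.

Let $H_1,H_2$ be the Hamiltonians of the two halves, and let $E=U-\Delta U/2$. By Lemma~\ref{l:Gibbs}(b), both spectra have width of order $L$, and $E$ is at a distance of order $L$ from both ends of $\spec H$. Hence there are eigenvalues $E_1,E_2$ of $H_1,H_2$ with
\[
|E_1+E_2-E|\le C,\qquad|E_1-\av{H_1}_\beta|\ge c'L,
\]
for some $c'>0$. The product of the two eigenvectors is within $C/\Delta U$ of a unit vector $\varphi(0)\in\mathcal H$. Since $\|[H,H_1]\|\le C$, we have $\|(H_1-E_1)\varphi(t)\|\le C|t|+o(L)$. Finally, $H_1/(L\|\Phi\|_\alpha)$ is within $e^{-R^\alpha}$ of a macroscopic observable of range $R$. Take $\delta=c'/(2\|\Phi\|_\alpha)$, then $R$ large and $c$ small. Chebyshev's inequality gives (iii).
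\qedm

\section{Main proposition and the proof of Proposition~\ref{p:narrow}}\label{s:main}

\subsection{Detailed balance in every narrow state}

The main proposition concerns one grain attached to a general system. It does not involve locality.

\begin{proposition}\label{p:DB}
There is an absolute constant $C$ for which the following holds. Let $0<\theta\le1/C$, $\lambda=\theta^6$, and $w\ge5$. Let $K,Y,\sigma_1,\ldots,\sigma_s$ be self-adjoint operators on $\mathbb C^D$ with $\|Y\|,\|\sigma_i\|\le1$. Let $q$ be a power of two, and let $h$ be a self-adjoint operator on $\mathbb C^q$ whose eigenvalue distribution can be coupled to $\rho_w(u)du$ with displacement at most $\theta^{41}$. Define $V$ by \eqref{V}, where $N\ge C$, $sq^2\le N^{1/100}$, and $\log(Dq)\le\sqrt N$.

Then for each $i$, with probability at least $1-2e^{-\sqrt N}$, every unit vector $\psi\in\mathbb C^D\otimes\mathbb C^q\otimes\mathbb C^N$ satisfies
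\begin{multline}\label{DB}
\bigl|\av{\psi,\{Y\rho_w(K)\sigma_i-\sigma_i\rho_w(K)Y\}\psi}\bigr|\\
\le C\sqrt s\,\biggl[\theta+\frac{\log(D/\theta)}{\theta^{15}}\Bigl\{\|(h+V-K)\psi\|+\frac{\|K\|+w+q\sqrt s}{N^{1/200}}\Bigr\}\biggr].
\end{multline}
\end{proposition}

We prove this in section~\ref{s:DB}. Let us first apply it to the chain.

Let $\tilde H$ be $H$ without the hopping terms and grain couplings of levels $2k$ and higher. As $a\ge3$, we have $\|H-\tilde H\|\le4^{-n}$ for large $L$. In $\tilde H$, the qubits of level $k$ are acted on only by terms of level $k$. Given a narrow $\psi$, we round $E$ to a multiple of $4^{-n}$, so that $\|(\tilde H-E)\psi\|\le2\Delta$. We write $\av\cdot$ for the expectation in $\psi$.

Call a cell $y$ of level $k$ {\em interior} if $C_y\cup C_{y+1}\subset[1,L]$. For a grain in such a cell, write
\begin{equation}
\tilde H=H'+h+V,\qquad K=E-H',\qquad\rho=\rho_w.
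\end{equation}
The operator $H'$ does not act on the grain and is independent of the grain's random unitaries. Since $\log D$ and $\|K\|$ are at most $CL$, the right-hand side of \eqref{DB} is at most $b^C\theta$.

Fix real, compactly supported $C^3$ functions $\chi_1,\chi_2,\ldots$, bounded by one, whose span is dense in $C_0(\mathbb R)$. We choose the first two so that
\begin{equation}\label{chi12}
\chi_1(u)\rho_5(u+1)+\chi_2(u-1)\rho_5(u-1)=\text{const}>0\quad\text{on }[0,5].
\end{equation}
This is possible because $\rho_5(u+1)+\rho_5(u-1)>0$ on $(-1,6)$. Consider all products of at most six factors, each of which is some $\sigma_i$, some $\chi_i(K)$ with $i\le k$, or a monomial in $p_y,p'_y$ of degree at most $k$. We apply Proposition~\ref{p:DB} to the real and imaginary parts of these products.

At level $k$ there are at most $2^{Cn}$ choices of $L$, $E$, the grain, $i$, and the product. By Appendix~\ref{a:free}, each grain has $\|V\|\le3\lambda$ except with probability at most $2^ne^{-\sqrt N}$. By the Borel--Cantelli lemma, almost surely none of these estimates fails for large $k$. We fix such a $\Psi$.

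Write $\approx$ for equality up to $O(b^C\theta)$. For every narrow state and every grain in an interior cell we now have
\begin{equation}\label{DB2}
\av{Y\rho(K)X}\approx\av{X\rho(K)Y}.
\end{equation}
Here $X$ is any linear combination of the $\sigma_i$, and $Y$ is any linear combination of the above products, with coefficients bounded by $b^C$.

Two simple facts will be used with \eqref{DB2}. First, $K$ commutes with $h$ and $\|(K-h)\psi\|\le4\lambda$. So $\chi(K)\psi\approx\chi(h)\psi$ for Lipschitz $\chi$. Second, a mode $c$ satisfies $[K,c]\approx\omega c$ in norm, since only on-site energies and terms of total norm $O(b^C\theta)$ act on its support. By Fourier transformation, $\chi(K)c\approx c\,\chi(K+\omega)$ for compactly supported $\chi\in C^3$.

Take $X=c^*$ and $Y=Zc\,\chi(K)$ in \eqref{DB2}, for any $Z$ and $\chi$ that make $Y$ admissible. Move the functions of $K$ outward through $c^*$ and replace $K$ by $h$. This gives
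\begin{equation}\label{rate}
\av{Zcc^*\,\chi(h-\omega)\rho(h-\omega)}\approx\av{c^*Zc\,\chi(h)\rho(h+\omega)}.
\end{equation}

\subsection{All thermometers agree}

\begin{lemma}\label{l:agree}
For every narrow $\psi$ and every interior cell $y$, we have $\|(p_y-p_0)\psi\|\le Cb^{-1/2}$.
\end{lemma}

\pf{Proof}
We first compare a thermometer with a wire tapped in the same cell, using the grain with $w=5$. Let $c$ be a packet mode and $c'$ a mode of the first thermometer. Put $\hat n=c^*c$ and $\hat n'=c'^*c'$, and let $Z$ commute with both modes and their adjoints.

Apply \eqref{rate} to $c$ with $Z(1-\hat n')$ in place of $Z$, and to $c'$ with $Z(1-\hat n)$. The left-hand sides coincide. Next use $Z\hat n'$ and $Z\hat n$, for which the right-hand sides coincide. We obtain
\[
\av{Z(\hat n-\hat n')\chi_1(h)\rho(h+1)}\approx0,\qquad\av{Z(\hat n-\hat n')\chi_2(h-1)\rho(h-1)}\approx0.
\]
By \eqref{chi12}, it follows that $\av{Z(\hat n-\hat n')}\approx0$. Pair the $m$ packets with the $m$ thermometer qubits, and take for $Z$ the difference of the occupation numbers in another pair. If $\bar n_y$ is the mean occupation number of the $m$ packets, expanding the square gives
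\begin{equation}\label{np}
\|(\bar n_y-p_y)\psi\|^2\le\frac1m+O(b^C\theta)\le\frac2m.
\end{equation}

We next follow the packets along a wire. Up to an error $e^{-\ell/3}$, which also bounds the error in the $\xi$-derivative, $f_\xi$ is a sampled Gaussian. By Poisson summation, the Fourier transform of that Gaussian is proportional to
\[
\sum_{\kappa'\in\kappa+2\pi\mathbb Z}e^{-\ell\kappa'^2/2-\ii\kappa'\xi}.
\]
Since $\ell=bn$, the bounds \eqref{disp} imply $\|\partial_\xi f_\xi+\ii\cE f_\xi\|\le C4^{-n}$ for almost every $\xi$.

Let $y'<y$ be interior cells, both multiples of $\theta^{-j}$, with $y-y'<\theta^{-j-1}$. On the wire $(j,v)$ put $\hat n(f)=\sum_{i,i'}f(i)f(i')c_i^*c_{i'}$. This operator acts only on the qubits of the wire in the support interval of $f$. Starting from a packet in cell $y'$, differentiate $e^{\ii\tilde Ht}\hat n(f_{\xi+vt})e^{-\ii\tilde Ht}$ up to the time
\[
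t_v=4m\ell(y-y')/v\le L/v.
\]
The motion of the packet and the Hamiltonian of the wire together contribute $O(v4^{-n})$ to the derivative. Grains contribute $O(k\lambda)$ while the packet meets a tapped cell, and nothing otherwise. The packet meets at most $\theta^{-1}+1$ tapped cells, for a total time of at most $b^C\theta^{-2}$. Therefore
\begin{equation}\label{fly}
\|e^{\ii\tilde Ht_v}\,\bar n_y\,e^{-\ii\tilde Ht_v}-\bar n_{y'}\|\le CL4^{-n}+b^C\theta^4\le\theta.
\end{equation}

Let $W=e^{-\ii(\tilde H-E)t_\theta}$. Then $\|W\psi-\psi\|\le2\theta^{16}$, and $t_{\theta/2}=2t_\theta$. Using \eqref{np} and \eqref{fly} for the two speeds, we get
\[
p_y\psi=Wp_{y'}\psi+O(m^{-1/2}),\qquad p_y\psi=W^2p_{y'}\psi+O(m^{-1/2}).
\]
As $W$ is unitary, comparing the two shows that $Wp_{y'}\psi=p_{y'}\psi+O(m^{-1/2})$. Hence $\|(p_y-p_{y'})\psi\|\le Cm^{-1/2}$.

For a general $y$, apply this to consecutive members of the sequence $\theta^{-j}\lfloor\theta^jy\rfloor$, $j=0,\ldots,b$. It starts at $y$ and ends at $0$, because $y<2^n=\theta^{-b}$. The total error is at most $Cbm^{-1/2}=Cb^{-1/2}$.
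\qedm

\subsection{Local equilibrium}

Consider a sequence $L\to\infty$, narrow states $\psi$, and sites $x_L\in[\sqrt L,L-\sqrt L]$. Shift $x_L$ to the origin. Along a subsequence we obtain a {\em limit system} on $\mathbb Z$, described in Appendix~\ref{a:Gibbs}. Its algebra $\fA$ is generated by the spins and by the qubits whose levels stay bounded. It has a dynamics $X\mapsto X(t)$ and a unique KMS state $\Omega_\beta$ for each $\beta$.

Let $y$ be the cell containing $x_L-\lfloor k/2\rfloor$. For large $L$, any fixed local $X\in\fA$ is admissible in \eqref{DB2} for the grains of this cell, and it commutes with $p_y$, $p'_y$ and $h$. Pass to a further subsequence along which, for every $w$, the expectations $\av{XF(p_y,p'_y)\chi(h)}$ converge for all local $X$ and continuous $F,\chi$. Disintegrating over the thermometer readings, we write the limit as
\begin{equation}
\int\Lambda(dp,dp')\,F(p,p')\,\Omega^{p,p'}\bigl(X\chi(h)\bigr).
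\end{equation}
Here $\Lambda$ is a probability measure and $\Omega^{p,p'}$ is a state on $\fA\otimes C[0,w]$. Neither $\Lambda$ nor the restriction of $\Omega^{p,p'}$ to $\fA$ depends on $w$. Put $\beta(p)=\log\{(1-p)/p\}$.

\begin{lemma}\label{l:local}
For $\Lambda$-almost every $(p,p')$ the following holds. If $0<p<1$, then $\Omega^{p,p'}=\Omega_{\beta(p)}$ on $\fA$. If $p=0$, then $\Omega^{p,p'}(H_I)\le\min\spec H_I+C$ for all finite intervals $I$. If $p=1$, then $\Omega^{p,p'}(H_I)\ge\max\spec H_I-C$ for all finite intervals $I$.
\end{lemma}

The idea that detailed balance with weakly coupled probes implies the KMS condition goes back to \cite{KFGV}.

\pf{Proof}
Each identity below is derived with an arbitrary real polynomial $F(p_y,p'_y)$ inserted. By separability, it then holds for almost every state $\Omega=\Omega^{p,p'}$, simultaneously for all $w$ and all test operators and functions.

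The operator $H'+h$ commutes with $h$, and commutes with $p_y,p'_y$ up to $o(1)$. Also $\|(H'+h-E)\psi\|\to0$. Hence $\Omega$ is invariant under $X\chi(h)\mapsto X(t)\chi(h)$. By the spectral theorem, each local $X$ defines a positive measure $\mu_X^w$ on $[0,w]\times\mathbb R$ with
\begin{equation}
\Omega\bigl(\chi(h)X^*X(t)\bigr)=\int\mu_X^w(du,d\nu)\,\chi(u)e^{\ii t\nu}.
\end{equation}
Its $\nu$-marginal $\mu_X$ does not depend on $w$. Let $\bar\mu$ be its $u$-marginal.

Take $Z=X^*XF$ in \eqref{rate}, and average over the modes of the first thermometer. Since $\|[F,c]\|=O(1/m)$, we get the identity of measures
\begin{equation}\label{shift}
(1-p)\,\rho(u)\,\bar\mu(du+1)=p\,\rho(u+1)\,\bar\mu(du).
\end{equation}
The same holds with $p'$ in place of $p$ and $\sqrt2$ in place of the shift $1$.

Next take $Y=\chi(K)X^*F\chi'(K)$ in \eqref{DB2}, where $\chi,\chi'$ are any two of the $\chi_i$. To compute the limit, expand the functions of $K$ in Fourier integrals and use $e^{\ii tK}X\psi=X(-t)e^{\ii th}\psi+o(1)$. The result is
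\begin{equation}\label{flux}
\int\mu_X^w(du,d\nu)\,\chi(u)\chi'(u-\nu)\rho(u-\nu)=\int\mu_{X^*}^w(du,d\nu)\,\chi'(u)\chi(u-\nu)\rho(u-\nu).
\end{equation}
By density, this holds for all $\chi,\chi'\in C_0(\mathbb R)$.

Suppose $0<p<1$, and write $\beta=\beta(p)$. Evaluating \eqref{shift} at $u=0$ and $u=w-1$ shows that $\bar\mu$ has no atom at $0$ or $w$. It also shows that $\tilde\mu=e^{\beta u}\bar\mu/\rho$ extends from $(0,w)$ to a $1$-periodic measure, so it defines a finite measure on $\mathbb R/\mathbb Z$. The second thermometer gives
\[
(1-p')\,e^{-\sqrt2\beta}\,\tilde\mu(du+\sqrt2)=p'\,\tilde\mu(du)
\]
on $(0,w-\sqrt2)$, and hence on the whole circle. If $\tilde\mu\ne0$, comparing total masses shows that the two coefficients are equal, and therefore nonzero. So $\tilde\mu$ is invariant under an irrational rotation and is a multiple of Lebesgue measure.

As $X$ was arbitrary, $\Omega$ is a product state in which $h$ has density proportional to $e^{-\beta u}\rho(u)$. Thus $\mu_X^w$ is proportional to $e^{-\beta u}\rho(u)\,du\,\mu_X(d\nu)$, with a constant independent of $X$. Substituting into \eqref{flux} gives
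\begin{equation}\label{KMS}
\mu_{X^*}(-d\nu)=e^{-\beta\nu}\mu_X(d\nu)
\end{equation}
for $|\nu|<w$. Since $w$ is arbitrary, this is the KMS condition. So $\Omega=\Omega_\beta$ on $\fA$.

Suppose $p=0$. Then \eqref{shift} shows that $\mu_X^w$ and $\mu_{X^*}^w$ are supported in $u\in[0,1]$. By \eqref{flux}, $\mu_X^w$ gives no mass to the set $1<u-\nu<w$. Hence $\mu_X$ gives no mass to $(1-w,-1)$. Letting $w\to\infty$, we obtain
\[
\Omega(X^*[H,X])=\int\nu\,\mu_X(d\nu)\ge-\Omega(X^*X).
\]
Sum this over $X=|\text{gs}\rangle\langle i|$, where $|\text{gs}\rangle$ is a ground state of $H_I$ and $|i\rangle$ runs over an orthonormal basis for $I$. These operators satisfy $\sum X^*X=1$. The terms inside $I$ contribute $\min\spec H_I-\Omega(H_I)$ to the left-hand side. The terms crossing the boundary of $I$ contribute at most $4\|\Phi\|_\alpha$ in absolute value. This proves the claim for $p=0$.

For $p=1$, the measures are supported in $u\in[w-1,w]$, and $\mu_X$ gives no mass to $(1,\infty)$. The same argument applies with a state of highest energy.
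\qedm

\subsection{The value of the temperature}

\pf{Proof of Proposition~\ref{p:narrow}, assuming Proposition~\ref{p:DB}}
It suffices to treat a subsequence along which the law of $p_0$ in $\psi$ converges to some $\Lambda_0$. By Lemma~\ref{l:agree}, $\Lambda_0$ is the $p$-marginal of $\Lambda$ for every choice of the sites $x_L$. For continuous $F$ supported in $(0,1)$ we claim that
\begin{equation}\label{mix}
\sup_{O\text{ of type }(R,J)}\Bigl|\av{F(p_0)O}-\int\Lambda_0(dp)\,F(p)\av O_{\beta(p)}\Bigr|\to0.
\end{equation}
If not, choose violating operators and pass to a limit system centered at them, in which they converge to some $O\in\fA$. By Lemmas~\ref{l:agree} and~\ref{l:local}, the first term tends to $\int\Lambda_0(dp)F(p)\Omega_{\beta(p)}(O)$. The second term has the same limit, because Gibbs states converge to the KMS state. This is a contradiction.

Up to a norm error $Ce^{-R^\alpha}+C(R+1)2^{-J}+o(1)$, the operator $H/L$ is a constant times an average of operators of type $(R,J)$. Since $\psi$ is narrow, \eqref{mix} gives
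\[
\int\Lambda_0(dp)\,F(p)\,\frac{\av H_\beta-\av H_{\beta(p)}}L\to0.
\]
Take $F\ge0$ supported on one side of $p_\beta=1/(1+e^\beta)$. The Gibbs energy is monotone in $\beta$, so Lemma~\ref{l:Gibbs}(b) shows that $\Lambda_0$ has no mass in $(0,1)\setminus\{p_\beta\}$.

To exclude an atom at $0$, take a continuous $F$ with $0\le F\le1$, $F(0)=1$, and support in $[0,\eta]$. The same compactness argument, now with the second statement of Lemma~\ref{l:local}, gives
\[
\limsup_L\ \sup_I\ \av{F(p_0)(H_I-\min\spec H_I)}\le C+CR\,\Lambda_0((0,\eta]),
\]
where $I$ runs over the intervals of length $R$ in $[\sqrt L,L-\sqrt L]$. Summing over a tiling by such intervals, we find
\[
\Lambda_0(\{0\})\,\limsup_L\frac{E-\min\spec H}L\le\frac CR+C\Lambda_0((0,\eta]).
\]
The right-hand side can be made arbitrarily small. On the other hand, $E-\min\spec H\ge\av H_\beta-\av H_{\beta+1}-o(L)$, which is of order $L$. Hence $\Lambda_0(\{0\})=0$. In the same way $\Lambda_0(\{1\})=0$.

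So $\Lambda_0$ is the point mass at $p_\beta$. Choose $F$ in \eqref{mix} with $F(p_\beta)=1$. Then $\|F(p_0)\psi-\psi\|\to0$, and the proposition follows.
\qedm

\section{Proof of Proposition~\ref{p:DB}}\label{s:DB}

In this section all constants are absolute and $\theta$ is sufficiently small. Replace each $\sigma_i$ by $\sigma_i/\sqrt s$. Then $\cS(X)=\sum_i\sigma_iX\sigma_i$ is a positive map, and it is a contraction in both the operator norm and the Hilbert--Schmidt norm $\|\cdot\|_2$. Let $\sigma$ be the chosen $\sigma_i$, write $\rho=\rho_w(K)$, and set
\begin{equation}
A=\tfrac\ii2(Y\rho\sigma-\sigma\rho Y).
\end{equation}
This operator is self-adjoint with $\|A\|\le1$. Since $Y$ can be replaced by $-Y$, it is enough to bound $\av{\psi,A\psi}$ from above. The inequality $|\av{\xi,A\xi}|\le\|\xi\|\,\|\rho\sigma\xi\|$ implies
\begin{equation}\label{Abound}
A\le\frac\theta8+\frac2\theta\,\cS(\rho).
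\end{equation}

The plan is to add to the dynamics a gain proportional to $A$, together with a much smaller uniform loss. A Dirichlet form estimate shows that the resolvent remains bounded by a power of $D$. Complex interpolation then turns this power into a logarithm.\footnote{The first step is modeled on the Feynman--Kac estimate of Kipnis, Olla and Varadhan \cite{KOV}. The second is suggested by the proof of the multivariate Golden--Thompson inequality \cite{SBT}.}

\subsection{The free model and its resolvent}

Write $V=\sum_\mu\sfa_\mu\otimes g_\mu$. Let $l_\mu$ be the creation operators on a full Fock space, so that $l_\mu^*l_{\mu'}=\delta_{\mu\mu'}$. Put $\sfL=\sum_\mu\sfa_\mu\otimes l_\mu$. The free version of $V$ is $\sfL+\sfL^*$. For any $X$ on $\mathbb C^D\otimes\mathbb C^q$, averaging over Pauli strings gives
\begin{equation}\label{LXL}
\sfL^*X\sfL=\lambda^2\,\cS(\mathrm{tr}_qX),
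\end{equation}
where $\mathrm{tr}_q$ is the normalized partial trace. In particular $\|\sfL\|\le\lambda$.

Let $\zeta_0=\theta\lambda^2$. On the half disk $\{|\zeta|\le\zeta_0,\ \re\zeta\ge0\}$ define
\begin{equation}
\Gamma(\zeta)=\theta\Bigl(\zeta-\frac{\zeta^2}{2\zeta_0}\Bigr),\qquad T(\zeta)=\ii(h+\sfL+\sfL^*-K)+\Gamma(\zeta)-\zeta A.
\end{equation}
On the diameter $\re\Gamma\ge0$. On the arc $\zeta=\zeta_0e^{\ii t}$ we have $\re\Gamma=\theta\zeta_0(\frac12+\cos t-\cos^2t)\ge\theta\zeta_0/2$. So $\re\Gamma\ge0$ throughout the half disk.

\begin{lemma}\label{l:res}
Let $\zeta$ lie on the arc, and let $\re z\ge0$ and $|z|\le4\zeta_0$. Then $z+T(\zeta)$ is invertible, and $2\zeta_0\|(z+T(\zeta))^{-1}\|\le C_*:=(D/\theta)^{40}$.
\end{lemma}

To prove this we first construct a self-energy. For a $D\times D$ matrix $\sfG$, put
\begin{equation}
\sfB=\ii(z+\Gamma(\zeta)-\zeta A)+\lambda^2\cS(\sfG),\qquad\sfR_u=(u-K-\sfB)^{-1}.
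\end{equation}
We seek a solution of $\sfG=\avg_u\sfR_u$, where the average is over the eigenvalues $u$ of $h$. The Fourier transform $\hat\rho(t)=\int du\,\rho_w(u)e^{-\ii tu}$ satisfies $|\hat\rho(t)|\le\min\{1,(2/|t|)^5\}$. Hence
\[
\sfG_0=\ii\int_0^\infty dt\,\hat\rho(t)e^{\ii tK}
\]
is a bounded Lipschitz function of $K$, with absolute constants, and $\im\sfG_0=\pi\rho$.

Suppose $\|\sfG-\sfG_0\|\le\lambda$. Then $\|\sfB\|\le C\lambda^2$, and \eqref{Abound} gives
\begin{equation}\label{ImB}
\im\sfB\ge\frac{\theta\zeta_0}2-\frac{\theta\zeta_0}8+(\pi-2)\lambda^2\cS(\rho)-\lambda^3\ge\frac{\theta\zeta_0}4.
\end{equation}
So $\|\sfR_u\|\le4/(\theta\zeta_0)=4\theta^{-14}$. Replacing $\avg_u$ by the integral against $\rho_w$ therefore costs at most $16\theta^{41-28}\le\lambda^2$. That integral equals $\ii\int_0^\infty dt\,\hat\rho(t)e^{\ii t(K+\sfB)}$. By \eqref{ImB}, $\|e^{\ii t(K+\sfB)}-e^{\ii tK}\|\le t\|\sfB\|$. It follows that $\|\avg_u\sfR_u-\sfG_0\|\le C\lambda^2\le\lambda$. Brouwer's fixed point theorem now gives a matrix $\sfG$ with
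\begin{equation}\label{G}
\sfG=\avg_u\sfR_u,\qquad\|\sfG-\sfG_0\|\le C\lambda^2.
\end{equation}
We fix one. The next lemma is proved in section~\ref{s:Dir}.

\begin{lemma}\label{l:Dir}
Let $\Xi$ be a $D\times D$ matrix, and let $\sfX$ be either $\avg_u\sfR_u\Xi\sfR_u^*$ or $\avg_u\sfR_u^*\Xi\sfR_u$. If $0\le\Xi\le1+\lambda^2\cS(\sfX)$, then $\|\sfX\|_2\le\sqrt D/\lambda^4$.
\end{lemma}

\pf{Proof of Lemma~\ref{l:res}, assuming Lemma~\ref{l:Dir}}
Let $\sfR=(h-K-\sfB)^{-1}$. By \eqref{LXL} and \eqref{G}, $\sfL^*\sfR\sfL=\lambda^2\cS(\sfG)$. This gives the exact factorization\footnote{Factorizations of this kind underlie Lehner's formula for the norm of free operators \cite{Leh}.}
\begin{equation}\label{fact}
z+T(\zeta)=\ii\,(1+\sfL^*\sfR)\,\sfR^{-1}(1+\sfR\sfL).
\end{equation}
By \eqref{LXL} again, $\|(\sfR\sfL)^j\|^2=\|\Theta^j(1)\|$, where $\Theta$ is the positive map
\[
\Theta(\Xi)=\lambda^2\cS(\avg_u\sfR_u^*\Xi\sfR_u).
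\]
Every partial sum $\Xi$ of $\sum_{j\ge0}\Theta^j(1)$ satisfies $0\le\Xi\le1+\Theta(\Xi)$. By Lemma~\ref{l:Dir}, its norm is at most $Q=1+\sqrt D/\lambda^2$. So the series converges to some $\Xi_\infty$ with $1\le\Xi_\infty\le Q$, and
\[
\Theta(\Xi_\infty)=\Xi_\infty-1\le(1-Q^{-1})\,\Xi_\infty.
\]
Hence $\Theta^j(1)\le Q(1-Q^{-1})^j$, and the Neumann series gives $\|(1+\sfR\sfL)^{-1}\|\le2Q^{3/2}$. The other ordering in Lemma~\ref{l:Dir} gives the same bound for $1+\sfR^*\sfL$, and so for its adjoint. By \eqref{fact}, $2\zeta_0\|(z+T)^{-1}\|\le32Q^3/\theta\le C_*$.
\qedm

\subsection{The Dirichlet form estimate}\label{s:Dir}

\pf{Proof of Lemma~\ref{l:Dir}}
Take $\sfX=\avg_u\sfR_u\Xi\sfR_u^*$, and suppose the conclusion fails. Dividing by $\|\sfX\|_2$, we may assume
\begin{equation}\label{norml}
\|\sfX\|_2=1,\qquad0\le\Xi\le\lambda^2\cS(\sfX)+\Xi_0,\qquad\|\Xi_0\|_2\le\lambda^4.
\end{equation}
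In particular $\|\Xi\|_2\le2\lambda^2$. From $(K+\sfB)\sfR_u=u\sfR_u-1$ we get
\begin{equation}\label{master}
[K,\sfX]+\sfB\sfX-\sfX\sfB^*=\sfG\Xi-\Xi\sfG^*.
\end{equation}
Hence $\|[K,\sfX]\|_2\le C\lambda^2$. Put $\trho=\rho+\theta^3$ and $\sfF=\trho^{-1/2}\sfX\trho^{-1/2}\ge0$, and define
\begin{equation}
\cN=\Tr[\sfF\trho\sfF],\qquad\cD=\frac12\sum_i\|\trho^{1/2}[\sigma_i,\sfF]\trho^{1/2}\|_2^2.
\end{equation}
Since $\trho\le2$, we have $\cN\ge1/2$. Expanding the squares gives
\begin{equation}\label{Dform}
\cD=\Tr[\sfF\trho\sfF\,\cS(\trho)]-\re\Tr[\sfF\trho\,\cS(\sfF\trho)].
\end{equation}

We have $\|\sfF\|_2\le\theta^{-3}$ and $\|[K,\sfF]\|_2\le C\theta^9$. In an eigenbasis of $K$ one sees that $\|[f(K),\sfF]\|_2\le\mathrm{Lip}(f)\,\|[K,\sfF]\|_2$. As functions of $K$, the matrices $\trho$, $\trho^{1/2}$ and $\re\sfG_0$ have Lipschitz constants at most $C\theta^{-3/2}$. Therefore
\begin{equation}\label{comm}
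\|\sfX-\sfF\trho\|_2,\quad\|\sfX-\trho\sfF\|_2,\quad\|[\re\sfG_0,\sfF]\|_2\ \le\ \theta^7.
\end{equation}

Multiply \eqref{master} by $\sfF$ and take the trace. Cyclicity and $[K,\trho]=0$ give $\Tr[\sfF[K,\sfX]]=0$. So
\begin{equation}\label{bal}
\im\Tr[\sfX\sfF\sfB]=\im\Tr[\sfF\sfG\Xi].
\end{equation}
By \eqref{comm}, the left-hand side is $\Tr[\sfF\trho\sfF\,\im\sfB]+O(\theta^4\lambda^2)$. By the definition of $\sfB$ and \eqref{G}, it is therefore at least
\begin{equation}\label{left}
\frac{\theta\zeta_0}2\,\cN-\zeta_0\bigl|\Tr[\sfF\trho\sfF A]\bigr|+\pi\lambda^2\Tr[\sfF\trho\sfF\,\cS(\trho)]-C\theta^3\lambda^2\cN.
\end{equation}

On the right-hand side of \eqref{bal}, we may replace $\sfG$ by $\sfG_0$ and then drop $\re\sfG_0$. By \eqref{G} and \eqref{comm}, the error is $O(\theta^4\lambda^2)$. What remains is $\pi\re\Tr[\sfF\rho\,\Xi]$, which is at most $\pi\re\Tr[\sfF\trho\,\Xi]$ because $\Tr[\sfF\Xi]\ge0$. Replace $\sfF\trho$ by the positive matrix $\sfX$, use \eqref{norml}, and replace $\sfX$ by $\sfF\trho$ again. The right-hand side is thus at most
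\begin{equation}\label{right}
\pi\lambda^2\re\Tr[\sfF\trho\,\cS(\sfF\trho)]+C\theta^4\lambda^2.
\end{equation}

It remains to estimate the term containing $A$. Up to an error $\theta^3\cN$, the quantity $\Tr[\sfF\trho\sfF A]$ is the trace of $\ii Y/2$ times
\[
\trho\sigma\sfF\trho\sfF-\sfF\trho\sfF\sigma\trho=\trho[\sigma,\sfF]\trho\sfF+\sfF\trho[\sigma,\sfF]\trho+(\trho\sfF\sigma\trho\sfF-\sfF\trho\sigma\sfF\trho).
\]
By the Schwarz inequality, each of the first two terms has trace norm at most $2\sqrt{\cD\cN}$. By \eqref{comm}, the last has trace norm $O(\theta^4)$. So $|\Tr[\sfF\trho\sfF A]|\le2\sqrt{\cD\cN}+C\theta^3\cN$.

Combine this with \eqref{Dform}, \eqref{left} and \eqref{right}, and divide by $\lambda^2$. We obtain
\begin{equation}
\frac{\theta^2}2\,\cN-2\theta\sqrt{\cD\cN}+\pi\cD\le C\theta^3\cN.
\end{equation}
The left-hand side is at least $(\frac12-\frac1\pi)\theta^2\cN$. For small $\theta$ this is a contradiction.

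For the other ordering, \eqref{master} holds with $\sfB,\sfG$ and their adjoints interchanged. Then \eqref{bal} becomes $\im\Tr[\sfF\sfX\sfB]=\im\Tr[\sfG\sfF\Xi]$. By \eqref{comm}, the bounds \eqref{left} and \eqref{right} apply unchanged.
\qedm

\subsection{Interpolation}

\pf{Proof of Proposition~\ref{p:DB}}
On the half disk $\re T(\zeta)\ge-\zeta_0$, so
\[
W(\zeta)=\{1+T(\zeta)/(2\zeta_0)\}^{-1}
\]
is analytic there. On the diameter $\re T\ge0$, and hence $\|W\|\le1$. For $z=2\zeta_0(1-y)$ with $|y|$ small,
\begin{equation}\label{series}
2\zeta_0(z+T)^{-1}=\sum_{j\ge0}y^jW^{j+1}.
\end{equation}
If $\zeta$ is on the arc, Lemma~\ref{l:res} says that the left-hand side is analytic and bounded by $C_*$ for $|y|\le1$. Cauchy's estimate gives $\|W^j\|\le C_*$ for all $j$.

The function $\log\|W(\zeta)^j\|$ is subharmonic. Seen from a real point $x\in(0,\zeta_0)$, the arc has harmonic measure $(4/\pi)\arctan(x/\zeta_0)\le2x/\zeta_0$. Thus $\|W(x)^j\|\le C_*^{2x/\zeta_0}$ for all $j$. Summing \eqref{series} for $0\le y<1$ gives
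\begin{equation}
\|(z+T(x))^{-1}\|\le C_*^{2x/\zeta_0}/z\qquad(0<z\le2\zeta_0).
\end{equation}
Choose
\[
z=\frac{\theta\zeta_0}{\log C_*},\qquad x=\theta z=\frac{\theta^{15}}{\log C_*}.
\]
Then $\|(z+T(x))\xi\|\ge(z-2\theta x)\|\xi\|$ for all $\xi$.

Lemma~\ref{l:free} transfers this bound to the random matrices. With probability at least $1-e^{-\sqrt N}$, every unit vector $\psi$ satisfies
\begin{equation}\label{last}
z-2\theta x-\eta\le\|(h+V-K)\psi\|+\|(z+\Gamma(x)-xA)\psi\|,
\end{equation}
where $\eta=C(\|K\|+w+q\sqrt s)N^{-1/200}$. The square of the last norm is at most $(z+\Gamma(x)-x\av{\psi,A\psi})^2+x^2$. Since $0\le\Gamma(x)\le\theta x$, that norm is at most $z+2\theta x-x\av{\psi,A\psi}$. Substituting into \eqref{last}, we get
\[
\av{\psi,A\psi}\le4\theta+\frac{\|(h+V-K)\psi\|+\eta}{x}.
\]
Using both signs of $Y$ and restoring the factor $\sqrt s$ gives \eqref{DB}.
\qedm

\appendix

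\section{From free operators to random matrices}\label{a:free}

We use the following case of \cite[Theorem~1.5]{CGV}. Let $u_1,u_2$ be the generators of the reduced $C^*$-algebra of the free group. Let $\mathcal P$ be a nonzero polynomial of degree one in two unitaries and their adjoints, with matrix coefficients. There is an absolute constant $c>0$ such that, if $1/(c\sqrt N)\le\epsilon\le1$ and the coefficients have dimension at most $\exp\{cN\epsilon^2/\log^2(N\epsilon^2)\}$, then
\begin{equation}\label{CGV}
\mathbb P\bigl[\|\mathcal P(\sfU_1,\sfU_2)\|\ge(1+\epsilon)\|\mathcal P(u_1,u_2)\|\bigr]\le\frac N{c\epsilon}\exp\Bigl\{-\frac{cN\epsilon^2}{\log^2(N\epsilon^2)}\Bigr\}.
\end{equation}
The next lemma follows from it by a quantitative form of the linearization trick \cite{Pis}.

\begin{lemma}\label{l:free}
There is an absolute constant $C$ for which the following holds when $N\ge C$. Let $\sfa_0,\ldots,\sfa_{s'}$ be square matrices of dimension at most $e^{\sqrt N}$, with $s'\le N^{1/100}$. Suppose that
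\[
\Bigl\|\Bigl\{\sfa_0+\sum_{\mu\ge1}\sfa_\mu\otimes(l_\mu+l_\mu^*)\Bigr\}\xi\Bigr\|\ge t\|\xi\|\quad\text{for all }\xi.
\]
Then, with probability at least $1-e^{-\sqrt N}$, the same holds with $g_\mu$ in place of $l_\mu+l_\mu^*$ and $t-CN^{-1/200}\sum_{\mu\ge0}\|\sfa_\mu\|$ in place of $t$.
\end{lemma}

\pf{Proof}
Normalize $\sum\|\sfa_\mu\|=1$, so that $t\le2$. The elements $u_2^\mu\phi(u_1)u_2^{-\mu}$ form a free semicircular family, as do the $l_\mu+l_\mu^*$. The two families generate isomorphic $C^*$-algebras, so the hypothesis holds for the first family as well.

The function $\phi$ is H\"older continuous with exponent $1/2$. Replacing it by its Fej\'er mean of order $d=\lceil N^{1/100}\rceil$ costs $Cd^{-1/2}$ in both models. Our operator then has the form $\sum_{x\in\mathcal W}\sfa_x\otimes x(u)$, and it is bounded below by $t'=t-Cd^{-1/2}$. We may assume $t'>0$. We can take $\mathcal W$ to be a set of words of length at most $3d$ that is closed under deleting the first letter, with $|\mathcal W|\le Cd^3$ and $\sum\|\sfa_x\|\le Cd$.

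Write a nonempty word as $x=x_1x'$, where $x_1$ is a letter. For a family of vectors $\xi=(\xi_x)_{x\in\mathcal W}$, put
\[
\mathcal Q(\xi)=\Bigl\|\sum_x\sfa_x\xi_x\Bigr\|^2+d^5\sum_{x\ne\emptyset}\|\xi_x-x_1(u)\xi_{x'}\|^2.
\]
Telescoping along the word gives $\|\xi_x-x(u)\xi_\emptyset\|\le\sqrt3\,d^{-2}\mathcal Q(\xi)^{1/2}$. Hence $t'\|\xi_\emptyset\|\le(1+C/d)\mathcal Q(\xi)^{1/2}$. So, with $t''=t'/(1+C/d)$, the form $\mathcal Q(\xi)-t''^2\|\xi_\emptyset\|^2$ is nonnegative.

This is the form of a self-adjoint polynomial $\mathcal P$ of degree one, and $0\le\mathcal P(u_1,u_2)\le Cd^5$. Apply \eqref{CGV} to $2Cd^5-\mathcal P$ with $\epsilon=d^{-10}$. Since $N\epsilon^2$ is of order $N^{4/5}$, the dimension condition holds. With probability at least $1-e^{-\sqrt N}$ we get $\mathcal P(\sfU_1,\sfU_2)\ge-2Cd^{-5}$. Evaluating this on $\xi_x=x(\sfU)\psi$ gives
\[
\Bigl\|\sum_x\sfa_x\otimes x(\sfU)\,\psi\Bigr\|^2\ge(t''^2-Cd^{-2})\|\psi\|^2,
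\]
which proves the lemma.
\qedm

The lemma also bounds the coupling \eqref{V} at a large level $k$. We always have $\|V\|\le2\lambda q\sqrt s$, while the free version has norm at most $2\lambda$. Apply the lemma to $u-V$ for all $u\in(\lambda/2)\mathbb Z$ with $3\lambda\le|u|\le3\lambda q\sqrt s$. There are fewer than $2^n$ such points. Except with probability $2^ne^{-\sqrt N}$, each of them is at distance at least $\lambda/2$ from $\spec V$. In that case $\|V\|\le3\lambda$.

\section{Some facts about equilibrium states}\label{a:Gibbs}

\paragraph{Limit systems.}
Let $L\to\infty$ and $x_L\in[\sqrt L,L-\sqrt L]$, and shift $x_L$ to the origin. Along a subsequence every term of the shifted interaction converges, and the level of each qubit either becomes constant or diverges. Two qubits of level above $J$ are at distance at least $2^J$, so at most one qubit has diverging level. In the limit that qubit carries only an on-site energy. We discard it, which changes each $H_I$ by at most $\sqrt2$. Let $\fA$ be the quasi-local algebra of the remaining spins and qubits.

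The limit interaction has finite norm $\|\cdot\|_\alpha$. By the Lieb--Robinson bound \cite{LR,NSY}, it generates a dynamics $X(t)$ on $\fA$. For local $X$, this is the norm limit of $e^{\ii Ht}Xe^{-\ii Ht}$, uniformly for bounded $t$. The same is true with $H'$ in place of $H$, since its terms obey the same bound and have the same limits.

The interaction energy across the boundary of an interval is bounded uniformly in the interval. By a theorem of Araki, Kishimoto and Sakai, this implies that there is exactly one KMS state $\Omega_\beta$ for each real $\beta$ \cite[Theorem~6.2.47]{BR}.

We use two equivalent forms of the KMS condition \cite[Propositions~5.3.12 and~5.3.14]{BR}. One is invariance together with \eqref{KMS} for all $X$. The other is
\begin{equation}\label{KMS2}
\int dt\,f(t)\,\Omega(X'X(t))=\int dt\,f(t+\ii\beta)\,\Omega(X(t)X')
\end{equation}
for all $X,X'$ and all $f$ with smooth compactly supported Fourier transform. By density, it suffices to check either form for local operators. Gibbs states satisfy \eqref{KMS2}, and it passes to the limit. Hence $\av\cdot_\beta\to\Omega_\beta$ on $\fA$ for every $\beta$.

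\pf{Proof of Lemma~\ref{l:Gibbs}}
(a) We may take $O'$ self-adjoint. Given a sequence along which the claim fails, pass to a limit system centered at $O$. Consider
\[
X\mapsto\frac{\av{X(O'+2)}_\beta}{\av{O'+2}_\beta}.
\]
For local $X$ and fixed $t$ we have $\|[O',X(t)]\|\to0$. So every limit point of these functionals is a state satisfying \eqref{KMS2}. It must be $\Omega_\beta$, which is also the limit of $\av\cdot_\beta$. This is a contradiction.

(b) Fix a level $j\ge k_0$. Let $N_j$ be the number of qubits in $[1,L]$ that belong to first thermometers of level $j$. Then $N_j/L$ tends to a limit that is at least $2^{-Cj}$. Apart from their on-site energies, these qubits are acted on only by grain couplings of level at least $j$. For large $L$, all such couplings have total norm at most $\eta_jN_j$, where $\eta_j\to0$ as $j\to\infty$. Removing them decouples these qubits. So the partition function satisfies
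\[
\log Z(\beta)=\log Z'(\beta)+N_j\log(1+e^{-\beta})+O(|\beta|\eta_jN_j),
\]
where $\log Z'$ is convex. Since $\log(1+e^{-\beta})$ is strictly convex, a sufficiently large fixed $j$ gives
\[
\log Z(\beta)+\log Z(\beta')-2\log Z\Bigl(\frac{\beta+\beta'}2\Bigr)\ge cL
\]
with $c>0$. By convexity, the left-hand side is at most $\frac12(\beta'-\beta)(\av H_\beta-\av H_{\beta'})$. The proof for either half of the chain is the same.
\qedm

\end{document}
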